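\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}

\title{Post Reinforcement Learning Inference without Randomization:\\ Minimax Rates and the Return of the Curse of Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a counterfactual policy can be evaluated from $n$ episodes of a reinforcement learning (RL) agent that need not randomize. The environment is a structural nested mean model with $L$ stages, finitely many treatments and arbitrary states. We describe an agent by three numbers: a floor $\varepsilon_0\ge0$ on its treatment probabilities, the overlap $\varepsilon$ of its time-averaged policy, and the logarithm $D$ of the number of policy sequences it can produce. For every fixed $L\ge2$, the minimax squared error is of order $\min\{1,1/N\}$, where
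\[
N=n\cdot\max\Big\{\varepsilon_0,\ \frac{\varepsilon}{1+D},\ \varepsilon^L\Big\}.
\]
Thus the structural model removes the curse of horizon if the agent randomizes or follows a fixed schedule, but the curse returns in full for deterministic agents that learn. Policies that yield $n\varepsilon$ effective observations when fixed in advance can yield only $n\varepsilon^L$ when chosen adaptively. The lower bound holds for a single algorithm that makes at most $L-1$ data-dependent updates, even if its code is known to the analyst. When $\varepsilon=n^{-\alpha}$ and nothing else is assumed of the agent, asymptotically normal inference is possible for $\alpha<1/L$, and uniformly consistent estimation is impossible for $\alpha\ge1/L$.
\end{abstract}

\section{Introduction}

Digital platforms and health studies increasingly let a learning algorithm assign treatments, and later use its log to evaluate other policies. Syrgkanis and Zhan (2023) developed inference for such logs when each unit is treated over $L$ stages and only a final outcome is recorded. They work in a structural nested mean model (Robins 2004, Lewis and Syrgkanis 2021), which parametrizes treatment contrasts and leaves the rest of the outcome process unrestricted.

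The attraction of this model is that it addresses the curse of horizon. If each treatment is tried with frequency $\varepsilon$, a given sequence of treatments may appear in only $n\varepsilon^L$ of $n$ episodes. A structural nested model compares treatments one stage at a time, so one hopes to use $n\varepsilon$ of them. The guarantees of Syrgkanis and Zhan require the agent to randomize at every decision. The treatment variance in episode $i$ must be at least of order $i^{-\alpha}$, with $\alpha<1/(L+1)$.

Many agents do not randomize. Optimistic algorithms, greedy algorithms and successive product launches use deterministic policies, and they explore by changing the policy over time. Methods built on logged treatment probabilities do not apply to them (Hadad et al.\ 2021, Bibaut et al.\ 2021, Zhang et al.\ 2021, Lin et al.\ 2025, Leiner et al.\ 2026). Stability arguments do cover some of these agents, but rely on a correct model for the whole outcome regression (Shen et al.\ 2026).

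A natural remedy is to treat the \emph{average} of the deployed policies as the behavior policy. Strehl et al.\ (2010) justified this for one-stage policies fixed in advance and posed the adaptive case as an open problem. Kallus et al.\ (2021) developed the efficiency theory for several fixed loggers. For adaptive experiments, Kato (2021) and Zhang and van der Laan (2025, 2026) base inference on the average design. In particular, Zhang and van der Laan (2025) need positivity only for the average, provided that it converges and that the policies lie in a fixed class of controlled entropy. Li and Simchi-Levi (2026) show that the average propensity determines a lower bound on the variance in general sequential experiments. These results suggest that the average policy is what matters.

We show that this can fail by an arbitrarily large power of $\varepsilon$ in multi-stage problems, and we determine the correct rate.

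\subsection{Our Contributions}

Our first contribution is the minimax rate. Let $\varepsilon_0\ge0$ be a floor on the treatment probabilities within each episode. Let $\varepsilon\ge\varepsilon_0$ be a floor on those of the average policy. Let $e^D$ bound the number of policy sequences that the agent can produce, where $D=\infty$ is allowed. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the effective sample size is
\begin{equation}\label{eq:N}
N=n\cdot\max\Big\{\varepsilon_0,\ \frac{\varepsilon}{1+D},\ \varepsilon^L\Big\}.
\end{equation}
The bounds match for all $(n,\varepsilon_0,\varepsilon,D)$, with no logarithmic factors. The three terms come from randomization, from limited adaptivity, and from direct coverage of every treatment sequence. In the worst case, no way of combining these resources improves on the best of them alone.

Our second contribution is the lower bound behind \eqref{eq:N}, which is the main technical result. It holds with binary treatments, constant treatment effects and homoscedastic residuals. It is not caused by ignorance of the algorithm. We exhibit one agent, deterministic when $\varepsilon_0=0$, for which no estimator does better, even one designed for that agent. The construction has two parts. A sign-alternating martingale on the tree of treatment sequences hides a treatment effect in all but order $n\varepsilon^L$ episodes. A variable selection rule with optional stopping then prevents the analyst from uncovering it afterwards.

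Finally, we apply the results to decaying exploration. If $\varepsilon=n^{-\alpha}$ and the agent is otherwise arbitrary, then $\alpha=1/L$ is the exact threshold for inference. Below it we obtain a Gaussian pivot for the policy value without randomization, homoscedasticity, nuisance estimation or convergence of the policies.

Two earlier ideas are close in spirit. Robins and Ritov (1997) showed that known randomization is indispensable when nuisance functions are rough. Russo and Zou (2016) showed that selecting among $e^D$ statistics can bias the selected one by order $\sqrt D$ standard errors. Our lower bound applies to every estimator, and it identifies the point $D\asymp\varepsilon^{1-L}$ at which the loss stops growing. Recent exponential lower bounds for history-dependent logging (Jajoo 2026) concern partially observed states and a fixed logger. Here the states are fully observed, and any fixed schedule gives effective sample size $n\varepsilon$.

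\section{Setup}

This section describes the environment, the target parameters and the class of agents.

\subsection{Episodes and Policies}

An episode is $Z=(S_1,T_1,\dots,S_L,T_L,Y)$. States lie in a standard Borel space, treatments lie in $\calT=\{0,1,\dots,d_\tau\}$, and $|Y|\le2$. The history at stage $j$ is $H_j=(S_{1:j},T_{1:j-1})$. An \emph{environment} $P$ specifies the law of $S_1$, of $S_{j+1}$ given $(H_j,T_j)$, and of $Y$ given $(H_L,T_L)$. These laws depend neither on earlier episodes nor on the rule that assigns treatments. This is the usual sequential exogeneity condition.

A \emph{policy} $\pi$ specifies probabilities $\pi(a\mid h_j)$, which may be $0$ or $1$. For a history $h_j$ containing treatments $\tau_{1:j-1}$, put
\[
p_\pi(h_j)=\prod_{l<j}\pi(\tau_l\mid h_l),\qquad p_\pi(h_j,a)=p_\pi(h_j)\,\pi(a\mid h_j).
\]
For an episode $z$, put $p_\pi(z)=p_\pi(h_L,\tau_L)$. The law of an episode under $\pi$ is $p_\pi\,d\mu$, where $\mu$ combines the kernels of $P$ with counting measure on treatments. We write $\E_\pi$ for its expectation.

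\subsection{Inference Goal: Policy Value and Dynamic Treatment Effects}

Fix a deterministic evaluation policy $\pi^*$, with value $\theta_0^*=\E_{\pi^*}[Y]$. Let $Q_j(h_j,a)$ be the mean outcome when $a$ is given at $h_j$ and $\pi^*$ is followed afterwards. We adopt the model of Syrgkanis and Zhan (2023) for categorical treatments.

\begin{assumption}[Linear blips]\label{ass:blip}
There are known features $X_j=X_j(H_j)\in\mathbb R^d$ with $\|X_j\|_2\le1$ such that
\[
Q_j(H_j,a)-Q_j(H_j,0)=X_j^\top\theta^*_{j,a}\quad(a\ne0),\qquad
\E[X_jX_j^\top\mid H_{j-1},T_{j-1}]\succeq c_XI
\]
for some $c_X>0$, with no conditioning when $j=1$. The vector $\theta^*=(\theta_0^*,(\theta^*_{j,a})_{j,a})$ lies in a known closed ball $\Theta$, centered at zero and of radius at least one.
\end{assumption}

\subsection{Research Question}

\paragraph{Adaptive episodic RL data.}
Before episode $i$, an \emph{agent} chooses a policy $\pi_i$ as a measurable function of $Z_{1:i-1}$ and its private randomness. As in Syrgkanis and Zhan (2023), the policies are recorded. The \emph{log} is $(\pi_i,Z_i)_{i\le n}$.

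\begin{definition}[Class of agents]\label{def:class}
Let $0\le\varepsilon_0\le\varepsilon\le1/|\calT|$, $\varepsilon>0$ and $D\in[0,\infty]$. An agent belongs to $\calA(\varepsilon_0,\varepsilon,D)$ if the following hold almost surely in every environment.
\begin{enumerate}
\item[(a)] Randomization: $\pi_i(a\mid h_j)\ge\varepsilon_0$ for all $i,j,h_j,a$.
\item[(b)] Overlap in hindsight: $\sum_{i=1}^np_{\pi_i}(h_j,a)\ge\varepsilon\sum_{i=1}^np_{\pi_i}(h_j)$ for all $j,h_j,a$.
\item[(c)] Adaptivity: $(\pi_1,\dots,\pi_n)$ lies in a nonrandom list of at most $e^D$ sequences.
\end{enumerate}
\end{definition}

Condition (a) is void when $\varepsilon_0=0$, and (c) is void when $D=\infty$. Condition (a) implies (b) with $\varepsilon=\varepsilon_0$. For categorical treatments, the exploration assumption of Syrgkanis and Zhan gives (a) with $\varepsilon_0\asymp n^{-\alpha}$. A schedule fixed in advance has $D=0$. An agent that picks a policy from a finite class $\Pi$ at each of $k$ fixed times has $D\le k\log|\Pi|$.

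\paragraph{Goal.}
We seek the smallest estimation error and confidence interval length that can be guaranteed over $\calA(\varepsilon_0,\varepsilon,D)$.

\paragraph{Notation.}
Let $\calF_i$ contain everything determined before episode $i$, including $\pi_i$. Thus $\E[f(Z_i)\mid\calF_i]=\E_{\pi_i}[f]$ for an $\calF_i$-measurable function $f$. Constants $c,C$ may depend on $L,d,d_\tau,c_X,\Theta$, but never on $n,\varepsilon_0,\varepsilon,D$, the agent or the environment. We do not optimize their dependence on $L$. With $N$ as in \eqref{eq:N}, put $\Delta=\min\{1,N^{-1/2}\}$.

\section{Identification and Estimation}

We give one family of moment equations and three ways to weight them, one for each term of \eqref{eq:N}.

\subsection{Moment Equations}

For a policy $e$ with positive probabilities, define $\Phi=(1,(\Phi_{j,a}))$ and $\Psi^e=(1,(\Psi^e_{j,a}))$ by
\[
\Phi_{j,a}=X_j\big(\one\{T_j=a\}-\one\{\pi^*(H_j)=a\}\big),\qquad
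\Psi^e_{j,a}=X_j\Big(\frac{\one\{T_j=a\}}{e(a\mid H_j)}-\frac{\one\{T_j=0\}}{e(0\mid H_j)}\Big),
\]
for $j\le L$ and $a\ne0$. The first claim below is the $g$-estimation identity of Robins (2004).

\begin{lemma}\label{lem:moment}
Under Assumption~\ref{ass:blip}, $\E_e[\Psi^e(Y-\Phi^\top\theta^*)]=0$. Every convex combination $J$ of matrices $\E_e[\Psi^e\Phi^\top]$ is invertible, with $\|J^{-1}\|\le C$.
\end{lemma}

\subsection{Logged, Pooled and Quota Weights}

Let $\Sigma_i=\sum_{k\le i}p_{\pi_k}$. Define the average policy and the quota weights by
\[
\bar\pi(a\mid h_j)=\frac{\Sigma_n(h_j,a)}{\Sigma_n(h_j)},\qquad
w_i(z)=\frac{\min\{\Sigma_i(z),n\varepsilon^L\}-\min\{\Sigma_{i-1}(z),n\varepsilon^L\}}{p_{\pi_i}(z)},
\]
with $0/0=0$. The weight $w_i$ counts a path until the agent has spent total probability $n\varepsilon^L$ on it. It is a predictable version of the partitions of unity used in multiple importance sampling (Veach and Guibas 1995). Cumulative densities play a similar role in the soft local time coupling of Popov and Teixeira (2015).

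\begin{lemma}\label{lem:weights}
Under Definition~\ref{def:class}(b), we have $\bar\pi\ge\varepsilon$, and $w_i$ is an $\calF_i$-measurable function with values in $[0,1]$. For all bounded $f$,
\[
\frac1n\sum_{i=1}^n\E_{\pi_i}[f]=\E_{\bar\pi}[f],\qquad
\sum_{i=1}^n\E_{\pi_i}[w_if]=n\varepsilon^L\int f\,d\mu .
\]
\end{lemma}

Our estimator is
\begin{equation}\label{eq:est}
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\Big\|\sum_{i=1}^n\omega_i\,\Psi^{e_i}(Z_i)\big(Y_i-\Phi(Z_i)^\top\theta\big)\Big\|_2,
\end{equation}
where $(e_i,\omega_i)$ is taken from the row of largest size below.
\begin{center}
\begin{tabular}{lccc}
\hline
Scheme & $e_i$ & $\omega_i$ & Size\\
\hline
Logged & $\pi_i$ & $1/n$ & $n\varepsilon_0$\\
Pooled & $\bar\pi$ & $1/n$ & $n\varepsilon/(1+D)$\\
Quota & uniform & $w_i(Z_i)/(n\varepsilon^L|\calT|^L)$ & $n\varepsilon^L$\\
\hline
\end{tabular}
\end{center}
The estimator uses the log and the three class parameters. It needs neither the agent's code nor the list in Definition~\ref{def:class}(c).

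\section{Consistency and Confidence Regions}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{ass:blip} holds and the agent is in $\calA(\varepsilon_0,\varepsilon,D)$. For all $\delta\in(0,1)$, the estimator \eqref{eq:est} satisfies
\[
\PP\Big(\|\hat\theta-\theta^*\|_2>C\sqrt{\log(2/\delta)/N}\Big)\le\delta,
\qquad \E\|\hat\theta-\theta^*\|_2^2\le C\Delta^2 .
\]
\end{theorem}

The first inequality gives a finite-sample confidence region for the policy value and all dynamic treatment effects together.

\begin{remark}
When $\varepsilon_0=0$ and $D\ge\varepsilon^{1-L}$, the estimator uses quota weights. It then keeps only order $n\varepsilon^L$ episodes, although every treatment is compared with every other at frequency $\varepsilon$ at every history. One would expect the structural model to allow much better use of the data. The next section shows that it does not.
\end{remark}

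\section{Minimax Optimality}\label{sec:lower}

We prove the lower bound in the simplest instance of the model. Let $L\ge2$, $\calT=\{0,1\}$, $X_j\equiv1$ and $\pi^*\equiv0$, with states in $[0,1]$. Write $\theta_j^*=\theta_{j,1}^*$. Let $\calP$ be the environments that satisfy Assumption~\ref{ass:blip} and in which $\operatorname{Var}(Y-\sum_{l\ge j}\theta^*_lT_l\mid H_j,T_j)$ is at least one and does not depend on $T_j$. Thus the homoscedasticity assumption of Syrgkanis and Zhan (2023) also holds.

\begin{theorem}[Lower bound]\label{thm:lower}
The following hold for all $n,\varepsilon_0,\varepsilon,D$.
\begin{enumerate}
\item[(a)] There are $c=c(L)>0$ and one agent in $\calA(\varepsilon_0,\varepsilon,D)$ such that every estimator $\tilde\theta_0$, including estimators that depend on this agent, satisfies
\[
\sup_{P\in\calP}\PP\big(|\tilde\theta_0-\theta_0^*|\ge c\Delta\big)\ge c .
\]
The agent revises its schedule in response to data at most $L-1$ times. If $\varepsilon_0=0$, $\varepsilon\le c$ and $n\ge1/c$, both its policies and its update rule are deterministic.
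\item[(b)] Let $\delta\in(0,1/2)$. Suppose an interval computed from the log covers $\theta_0^*$ with probability at least $1-\delta$ for all $P\in\calP$ and all agents in $\calA(\varepsilon_0,\varepsilon,D)$. Then its expected length is at least $c(L,\delta)\Delta$ for some $P\in\calP$ and some agent in the class whose schedule is fixed in advance.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) show that the minimax squared error is of order $\Delta^2$, whether or not the analyst knows the algorithm. Part (b) gives the matching interval length at every confidence level above $1/2$, for an analyst who has only the log.

\begin{remark}
Take $\varepsilon_0=0$ and $D=\infty$, and run the agent of part (a). Its log has effective sample size $n\varepsilon^L$. Now replay the same $n$ policies on fresh units. The schedule is fixed in advance of these units, so Theorem~\ref{thm:upper} gives effective sample size $n\varepsilon$. The two experiments have the same policies, and hence the same average policy.
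\end{remark}

\subsection{The Mechanism with Two Stages}

We first describe the idea informally for $L=2$ and $\varepsilon_0=0$. The initial state contains many binary covariates, and the second state contains a fair sign $\zeta$. Put $W=2T_2-1$. The agent runs three phases.
\begin{itemize}
\item For about $n\varepsilon^2$ episodes it alternates $T_1$ and sets $W=-\zeta$.
\item For about $n\varepsilon$ episodes it alternates $T_1$ and sets $W=\zeta$.
\item It selects one covariate $\beta$, and for the remaining episodes sets $T_1=\beta$ and $W=-\zeta$.
\end{itemize}
Every history then has overlap of order $\varepsilon$ in hindsight.

Compare a pure noise outcome with one of mean $t(W-\zeta g)$, where $g=-1$ if $T_1=\beta$ and $g=3$ otherwise. The policy values are $0$ and $-t$. In the last phase both outcomes have mean zero. In the middle phase the second has mean $\pm2t\zeta$, with the sign determined by whether $T_1=\beta$. But an agent that searches $e^D$ covariates can find this pattern in pure noise whenever $n\varepsilon t^2\lesssim D$. Only the first phase is left to tell the two environments apart.

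For general $L$, we repeat this step at each of the scales $n\varepsilon^{L-1},\dots,n\varepsilon$, while preserving overlap at every history.

\subsection{A Martingale on the Treatment Tree}

Put $\ell=L-1$, and view $a=T_{1:\ell}$ as a leaf of the binary tree of depth $\ell$. A \emph{compass} assigns to every internal node one of its two children. Given compasses $\beta^1,\dots,\beta^\ell$, walk from the root to $a$. Consult $\beta^1$ until the first move that agrees with it, then consult $\beta^2$ until the next agreement, and so on. Call the agreeing moves \emph{major}. Every internal node has exactly one major child.

Let $\nu(a)$ be the number of major moves, and $u(a)$ the number of moves after the last major one. If there is none, put $u(a)=\ell$. For $k=1,\dots,L$ define
\[
A_k=\{a:\nu(a)\ge k-1\},\qquad
g_k(a)=\begin{cases}(-1)^{k-1},&a\in A_k,\\ (-1)^{\nu(a)}\,(2^{u(a)+1}-1),&a\notin A_k.\end{cases}
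\]
Let $A_0=A_1$, the set of all leaves. The size $|A_k|=\sum_{j\ge k-1}\binom{\ell}{j}$ does not depend on the compasses, and $|A_L|=1$.

\begin{lemma}\label{lem:tree}
The set $A_k$ and the function $g_k$ depend only on $\beta^{1:k-1}$, and $|g_k|\le2^L-1$. Fix $k\le\ell$, a leaf $a$ and $\beta^{1:k-1}$. For a uniformly random $\beta^k$,
\[
\E[g_{k+1}(a)]=g_k(a),\qquad |g_{k+1}(a)-g_k(a)|\le2^L .
\]
If the first $k-1$ moves of $a$ are major, then $|g_{k+1}(a)-g_k(a)|\ge2$ for every $\beta^k$.
\end{lemma}

The sign of $g_k$ therefore alternates for as long as a leaf survives. The leaves that drop out compensate, so that $g_k$ is a martingale.

\subsection{Environments and Schedules}\label{sec:construction}

\paragraph{Environments.}
All states are independent and uniform on $[0,1]$. From the binary digits of $S_1$ we read independent uniform compasses $\beta^{k,\iota}$, for levels $k\le\ell$ and candidates $\iota\le M_k$. The integers $M_k$ are chosen in the proof. From $S_L$ we read a fair sign $\zeta$, and we put $W=2T_L-1$.

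A \emph{key} $\kappa=(\kappa_1,\dots,\kappa_\ell)$ selects the compasses $\beta^k=\beta^{k,\kappa_k}$. For $0<t\le2^{-L-4}$ define
\begin{equation}\label{eq:r}
h(y,W)=\tfrac25y+\tfrac89\,tW\big(y^2-\tfrac52\big),\qquad
r_k(Z)=1+t\big(W-\zeta g_k(T_{1:\ell})\big)\,h(Y,W).
\end{equation}
The function $r_k$ depends on the key only through $\kappa_{1:k-1}$. In the environment $P_0$, the outcome is uniform on $\{\pm1,\pm2\}$ and independent of everything else. In $P_\kappa$, its conditional mass function on this set is $r_L/4$. The second term of $h$ serves only to ensure homoscedasticity.

\begin{lemma}\label{lem:env}
Both $P_0$ and $P_\kappa$ belong to $\calP$. Their policy values are $0$ and $-t$.
\end{lemma}

\paragraph{Schedules.}
Define
\[
B=2^{3L+2},\quad K=2^{15}B,\quad \rho=4K\varepsilon,\quad \eta=2^L\varepsilon_0,\quad m_k=\lceil n\rho^{L-k}\rceil\quad(0\le k\le L).
\]
We use this construction when
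\begin{equation}\label{eq:regime}
\eta\le\tfrac14,\qquad KL\rho\le\tfrac12,\qquad 2^LKL(1+n\rho)\le n.
\end{equation}
These hold once $\varepsilon$ is small and $n$ is large, in terms of $L$ alone.

There are phases $k=0,\dots,L$. Phase $k$ consists of $\sigma_k$ \emph{sweeps} of $|A_k|$ episodes each. The $l$th episode of a sweep is scheduled to play the $l$th leaf of $A_k$, computed from that unit's state, and then to set $W=(-1)^{k-1}\zeta$. Leaves are ordered by a fixed rule that uses only $\beta^{1:k-1}$. For $k\ge1$, the rule puts first a leaf whose first $k-1$ moves are major. The component $\kappa_k$ is therefore not needed until phase $k$ has ended.

With probability $\eta$, independently of everything else, an episode ignores the schedule and uses uniformly random treatments. Its policy is the one with $p_{\pi_i}=(1-\eta)p_{\rm scheduled}+\eta\,p_{\rm uniform}$.

We always take $\sigma_0=m_0$ and $m_k\le\sigma_k\le Km_k$ for $1\le k\le\ell$. By \eqref{eq:regime}, these phases use at most $n/2$ episodes. Phase $L$ uses the rest.

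\begin{lemma}\label{lem:overlap}
For every key and all such phase lengths, the policies satisfy Definition~\ref{def:class}(a) and (b).
\end{lemma}

In every scheduled episode of a phase $k\ge1$, we have $W=\zeta g_k(T_{1:\ell})$ and hence $r_k=1$. It remains to say how the agent selects the key and ends each phase. Appendix~\ref{app:lower} does this.

\section{Application to Decaying Exploration}

We now specialize to polynomial rates. The first statement follows by substitution into Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{corollary}\label{cor:rate}
In the model of Section~\ref{sec:lower}, let $\varepsilon\asymp n^{-\alpha}$, $\varepsilon_0\asymp n^{-\alpha_0}$ and $1+D\asymp n^{\gamma}$, where $0\le\alpha\le\alpha_0\le\infty$ and $0\le\gamma\le\infty$. The minimax squared error for $\theta_0^*$ is of order
\[
n^{-(1-\min\{\alpha_0,\ \alpha+\gamma,\ L\alpha\})_+}.
\]
In particular, a uniformly consistent estimator over $\calA(0,\varepsilon,\infty)$ exists if and only if $\alpha<1/L$.
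\end{corollary}

For example, consider an agent that explores at frequency $n^{-1/2}$. If it does so by randomizing, the policy value can be estimated at rate $n^{-1/4}$ for every fixed horizon. If it does so by deterministic adaptive changes of policy, consistent estimation can be impossible already at $L=2$.

Below the threshold, Gaussian inference is available. Independently retain episode $i$ with probability $\varphi_n\,w_i(Z_i)\,p_{\pi^*}(Z_i)$, where $\varphi_n\in(0,1]$. Let $n_*$, $\bar Y_*$ and $s_*^2$ be the number, mean and empirical variance of the retained outcomes.

\begin{corollary}[Asymptotic normality]\label{cor:clt}
Suppose $\varphi_n\to0$ and $\varphi_nn\varepsilon^L\to\infty$. Then
\[
\sqrt{n_*}\,(\bar Y_*-\theta_0^*)/s_*\Rightarrow\mathcal N(0,1),
\]
uniformly over agents in $\calA(0,\varepsilon,\infty)$ and environments with $\operatorname{Var}_{\pi^*}(Y)$ bounded away from zero.
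\end{corollary}

\begin{remark}
For categorical treatments, Corollary~\ref{cor:clt} covers the whole range $\alpha<1/L$. It does not use Assumption~\ref{ass:blip}. Its width exceeds the minimax order by the factor $\varphi_n^{-1/2}$, which may grow arbitrarily slowly, whereas the region in Theorem~\ref{thm:upper} has no such loss. Syrgkanis and Zhan (2023) also allow continuous treatments, which we do not treat.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\small}
\item Bibaut A, Dimakopoulou M, Kallus N, Chambaz A, van der Laan M (2021) Post-contextual-bandit inference. \emph{NeurIPS}.
\item Cuff P (2013) Distributed channel synthesis. \emph{IEEE Trans.\ Inform.\ Theory} 59(11).
\item Freedman DA (1975) On tail probabilities for martingales. \emph{Ann.\ Probab.} 3(1):100--118.
\item Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS} 118(15).
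\item Hall P, Heyde CC (1980) \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Jajoo P (2026) Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
\item Kallus N, Saito Y, Uehara M (2021) Optimal off-policy evaluation from multiple logging policies. \emph{ICML}.
\item Kato M (2021) Adaptive doubly robust estimator from non-stationary logging policy under a convergence of average probability. arXiv:2102.08975.
\item Leiner J, Bibaut A, Kallus N, Ramdas A, Khamaru K (2026) Adaptive inference for functionals of M-estimands. arXiv:2609.39274.
\item Lewis G, Syrgkanis V (2021) Double/debiased machine learning for dynamic treatment effects. \emph{NeurIPS}.
\item Li J, Simchi-Levi D (2026) Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.
\item Lin L, Khamaru K, Wainwright MJ (2025) Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.
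\item Popov S, Teixeira A (2015) Soft local times and decoupling of random interlacements. \emph{J.\ Eur.\ Math.\ Soc.} 17(10).
\item Robins JM (2004) Optimal structural nested models for optimal sequential decisions. \emph{Proc.\ Second Seattle Symposium in Biostatistics}, 189--326.
\item Robins JM, Ritov Y (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16:285--319.
\item Russo D, Zou J (2016) Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\item Shen Z, Zenati H, Kallus N, Gretton A, Khamaru K, Bibaut A (2026) Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
\item Strehl A, Langford J, Li L, Kakade S (2010) Learning from logged implicit exploration data. \emph{NeurIPS}; arXiv:1003.0120.
\item Syrgkanis V, Zhan R (2023) Post reinforcement learning inference. arXiv:2302.08854.
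\item Veach E, Guibas LJ (1995) Optimally combining sampling techniques for Monte Carlo rendering. \emph{SIGGRAPH}.
\item Zhang KW, Janson L, Murphy SA (2021) Statistical inference with M-estimators on adaptively collected data. \emph{NeurIPS}.
\item Zhang W, van der Laan M (2025) Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135.
\item Zhang W, van der Laan M (2026) Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.
\end{list}

\appendix

\section{Proofs of Main Lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}

Put $V_j=Q_j(H_j,\pi^*(H_j))$ and $V_{L+1}=Y$. Assumption~\ref{ass:blip} gives $Q_j(H_j,T_j)-V_j=\sum_a\Phi_{j,a}^\top\theta^*_{j,a}$. Hence
\[
Y-\Phi^\top\theta^*=(V_1-\theta_0^*)+\sum_{l=1}^L\big(V_{l+1}-Q_l(H_l,T_l)\big).
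\]
Every term has mean zero. The first term and those with $l<j$ are functions of $H_j$, and $\E_e[\Psi^e_{j,a}\mid H_j]=0$. The terms with $l\ge j$ have mean zero given $(H_j,T_j)$. This proves the moment equation.

Split $\E_e[\Psi^e\Phi^\top]$ into blocks indexed by $0,\dots,L$. Blocks below the diagonal vanish because $\E_e[\Psi^e_{j,a}\mid H_j]=0$. The diagonal blocks are $1$ and $I_{d_\tau}\otimes\E_e[X_jX_j^\top]\succeq c_XI$. Every entry has absolute value at most $2$, since the entries of $\Phi$ are bounded by one and those of $\Psi^e$ have absolute mean at most two. These properties survive convex combination. Block back-substitution then bounds the inverse. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}

We have $\Sigma_n(h_1)=n$ and $\Sigma_n(h_{j+1})=\Sigma_n(h_j,\tau_j)$. The product defining $p_{\bar\pi}(z)$ therefore telescopes to $\Sigma_n(z)/n$, which gives the first identity. Overlap in hindsight gives $\bar\pi\ge\varepsilon$, and hence $\Sigma_n(z)\ge n\varepsilon^L$. The function $w_i$ depends only on $\pi_{1:i}$, and its numerator lies in $[0,p_{\pi_i}(z)]$. Finally, $\sum_iw_ip_{\pi_i}=\min\{\Sigma_n,n\varepsilon^L\}=n\varepsilon^L$. Integrate against $f\,d\mu$. \qed

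\subsection{Proof of Lemma~\ref{lem:tree}}

Up to and including its $(k-1)$th major move, the walk consults only $\beta^{1:k-1}$. This proves the dependence claim. The bound on $g_k$ follows from $u(a)\le\ell$.

If $a\notin A_k$, then $g_{k+1}(a)=g_k(a)$. If $a\in A_k$, let $u$ be the number of moves remaining after the $(k-1)$th major move, with $u=\ell$ when $k=1$. The leaf fails to be in $A_{k+1}$ exactly when all $u$ moves disagree with $\beta^k$. Thus
\[
\frac{g_{k+1}(a)}{g_k(a)}=\begin{cases}2^{u+1}-1&\text{with probability }2^{-u},\\-1&\text{with probability }1-2^{-u}.\end{cases}
\]
The mean is one. The increment has absolute value $2^{u+1}-2$ or $2$, which is at most $2^L$, and is at least $2$ if $u\ge1$. If the first $k-1$ moves are major, then $u=\ell-k+1\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:env}}

The claim for $P_0$ is immediate. On $\{\pm1,\pm2\}$ we have $|y^2-\frac52|=\frac32$. Therefore
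\begin{equation}\label{eq:hbound}
\tfrac13\le|h|\le1,\qquad |r_k-1|\le2^Lt\le\tfrac1{16}.
\end{equation}
For uniform $Y$ and fixed $W$, we have $\E h=0$, $\E[Yh]=1$ and $\E[Y^2h]=2tW$. So $r_L/4$ is a probability mass function. Put $R=Y-tW$. Under $P_\kappa$,
\[
\E[R\mid H_L,T_L]=-t\zeta g_L(T_{1:\ell}),\qquad \E[R^2\mid H_L,T_L]=\tfrac52+t^2 .
\]
The first identity gives $Q_L(H_L,1)-Q_L(H_L,0)=2t$. The sign $\zeta$ is drawn after $T_{1:\ell}$ and has mean zero, so $Q_j\equiv-t$ for $j<L$. Assumption~\ref{ass:blip} thus holds with $\theta^*=(-t,0,\dots,0,2t)$.

Every residual in the definition of $\calP$ equals $R-t$. Its conditional variance is $\frac52+t^2$ for $j<L$ and $\frac52+t^2-t^2g_L^2$ for $j=L$. Both exceed one, and neither depends on $T_j$. \qed

\subsection{Proof of Lemma~\ref{lem:overlap}}

Condition (a) holds because $\pi_i(a\mid h_j)\ge p_{\pi_i}(h_j,a)\ge\eta2^{-L}=\varepsilon_0$. Condition (b) is linear in the $p_{\pi_i}$ and holds for the uniform policy. It therefore suffices to check it for the scheduled policies.

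Put $G=2K/\rho$. Since $m_{k+1}\le2m_k/\rho$, we have $\sigma_{k+1}\le G\sigma_k$ for $0\le k\le\ell$. Also $\sigma_0\le\sigma_1$. Fix the states. A leaf with $j$ major moves is scheduled once per sweep in phases $0,\dots,j+1$ and never afterwards. Its total count is $c_j=\sigma_0+\dots+\sigma_{j+1}$.

At stage $L$, one treatment is used in the even phases and the other in the odd phases. The odd count is at most $G$ times the even count. The even count is at most $\sigma_0$ plus $G$ times the odd count, hence at most $G+1$ times the odd count.

Now take an internal node. Below either child, the number of leaves with a given number of further major moves is the same binomial coefficient. We can therefore pair the leaves of the two subtrees so that their counts are $c_{j+1}$ and $c_j$. These satisfy $c_j\le c_{j+1}\le\sigma_0+Gc_j\le(G+1)c_j$.

At every history, each treatment thus receives a fraction at least $1/(G+2)\ge\rho/(4K)=\varepsilon$. \qed

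\section{Proof of Theorem~\ref{thm:upper}}

We use Freedman's (1975) inequality. If $\xi_i$ are martingale differences with $|\xi_i|\le b$ and total conditional variance $V$, then for constants $v,x>0$,
\[
\PP\Big(\Big|\sum_i\xi_i\Big|\ge\sqrt{2vx}+\tfrac23bx,\ V\le v\Big)\le2e^{-x}.
\]

Let $f^e$ be an entry of the matrix $\Psi^e(Y,\Phi^\top)$. If $e\ge\varepsilon'$, then $|f^e|\le2/\varepsilon'$ and $\E_e[(f^e)^2]\le8/\varepsilon'$. Let $\hat f=\sum_i\omega_if^{e_i}(Z_i)$ and $\bar f=n^{-1}\sum_i\E_{e_i}[f^{e_i}]$. We claim that for the selected scheme and all $x\ge1$,
\begin{equation}\label{eq:dev}
\PP\Big(|\hat f-\bar f|>C\big(\sqrt{x/N}+x/N\big)\Big)\le2e^{-x}.
\end{equation}

\paragraph{Logged weights.}
The difference $\hat f-\bar f$ is a martingale sum. Its increments and total conditional variance are at most $C/(n\varepsilon_0)$, which gives \eqref{eq:dev}.

\paragraph{Quota weights.}
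The uniform policy has $p_e=|\calT|^{-L}$. By Lemma~\ref{lem:weights}, the conditional means of the terms of $\hat f$ sum to $\bar f$. Since $w_i^2\le w_i\le1$, the increments and total conditional variance are at most $C/(n\varepsilon^L)$.

\paragraph{Pooled weights.}
Fix a sequence in the agent's list that satisfies Definition~\ref{def:class}(b), and let $e$ be its average policy. Consider the martingale differences $(f^e(Z_i)-\E_{\pi_i}[f^e])/n$, which are bounded by $4/(n\varepsilon)$. On the event that this sequence is realized, Lemma~\ref{lem:weights} shows that they sum to $\hat f-\bar f$ and that $V\le8/(n\varepsilon)$. Apply Freedman's inequality with $x+D\le x(1+D)$ in place of $x$, and take a union bound over the list.

\paragraph{Conclusion.}
Write $(\hat b,\hat J)$ and $(\bar b,\bar J)$ for the matrices with entries $\hat f$ and $\bar f$. Let $\xi$ be their largest entrywise difference. Lemma~\ref{lem:moment} gives $\bar b=\bar J\theta^*$ and $\|\bar J^{-1}\|\le C$. Since $\Theta$ is bounded and $\hat\theta$ is a minimizer,
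\[
\|\bar J(\hat\theta-\theta^*)\|_2\le\|\hat b-\hat J\hat\theta\|_2+C\xi\le\|\hat b-\hat J\theta^*\|_2+C\xi\le2C\xi .
\]
Thus $\|\hat\theta-\theta^*\|_2\le C\min\{1,\xi\}$. By \eqref{eq:dev} and a union bound over entries, the error exceeds $C\sqrt{x/N}$ with probability at most $Ce^{-x}$. This gives the first claim. Integrating the tail and using boundedness of $\Theta$ gives the second. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Suppose first that \eqref{eq:regime} fails. Then $\varepsilon\ge c$ or $n\le C$, so $\Delta\le Cn^{-1/2}$. Use the uniform policy in every episode. Compare $P_0$ with the environment in which $Y$ is independent of everything else and has mass function $(1+2ty/5)/4$ on $\{\pm1,\pm2\}$. The policy values differ by $t$, and the laws of the logs are within $Ct\sqrt n$ in total variation. Both parts follow from the two-point arguments given below, with $t$ a small multiple of $n^{-1/2}$.

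From now on assume \eqref{eq:regime} and use the construction of Section~\ref{sec:construction}.

\subsection{Factorization of the Likelihood Ratio}

Set $t^2=c_0\Delta^2$, where $c_0\le1/(2KL)$ will be chosen small. This ensures $t\le2^{-L-4}$. By \eqref{eq:N},
\begin{equation}\label{eq:budget}
t^2(m_0+n\eta)\le Cc_0,\qquad t^2\sum_{k=0}^{\ell}m_k\le Cc_0(1+D).
\end{equation}
Here and below, $C$ does not depend on $c_0$. To verify Definition~\ref{def:class}(c), it suffices to bound the logarithm of the number of policy sequences by $(1+D)/3$. If $D\ge1/2$, this is at most $D$. If $D<1/2$, it is below $\log2$, so there is only one sequence.

Let $n_k$ be the last episode of phase $k$. Given $\kappa_{1:k-1}$, define for each candidate $\iota\le M_k$
\[
q_{k,i}(\iota)=\frac{r_{k+1}(Z_i)}{r_k(Z_i)}\ \text{ computed with }\kappa_k=\iota,\qquad
U_{k,i}(\iota)=\prod_{l\le i}q_{k,l}(\iota).
\]
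Put $v=4^{L+1}t^2=2^{-L}Bt^2$. Equations \eqref{eq:r} and \eqref{eq:hbound} and Lemma~\ref{lem:tree} give three facts.
\begin{enumerate}
\item[(F1)] The factor $q_{k,i}(\iota)$ averages to one over the compass $\beta^{k,\iota}$ of unit $i$, with all other variables held fixed.
\item[(F2)] We have $|q_{k,i}(\iota)-1|\le\sqrt v\le1/8$.
\item[(F3)] If $i$ is the first episode of a sweep in phase $k$ and follows the schedule, then $|q_{k,i}(\iota)-1|\ge t/2$.
\end{enumerate}

Let $k(i)$ be the phase of episode $i$, with $k(i)=1$ in phase $0$. For the key that the agent uses, telescoping gives
\begin{equation}\label{eq:factor}
\prod_{i=1}^nr_L(Z_i)=\Gamma\prod_{k=1}^{\ell}U_{k,n_k}(\kappa_k),\qquad \Gamma=\prod_{i=1}^nr_{k(i)}(Z_i).
\end{equation}
Consider $P_0$ and an agent that has chosen $\kappa_k$ by the end of phase $k$. Each factor of $\Gamma$ has conditional mean one given the past, because $Y_i$ is uniform. It differs from one only in phase $0$ or in an unscheduled episode, and then by at most $\sqrt v$. Multiplying the conditional second moments and using \eqref{eq:budget},
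\begin{equation}\label{eq:gamma}
\E(\Gamma-1)^2\le\exp\{v(2^\ell m_0+n\eta)\}-1\le Cc_0 .
\end{equation}

We also use the following independence property under $P_0$. Generate in advance, independently, all compasses, signs, outcomes, scheduling coins and random treatments, together with the agent's private randomness. Let $\calG_k$ be generated by all of these except the compasses of levels $k,\dots,\ell$. Both adaptive agents below use the level-$k$ compasses for the first time in choosing $\kappa_k$ and, in part (a), $n_k$. Hence $\kappa_{1:k-1}$ and $n_{0:k-1}$ are $\calG_k$-measurable. So are all treatments when phase $k$ is run for a fixed number of sweeps. By (F1), we obtain:
\begin{enumerate}
\item[(F4)] In such a run, conditionally on $\calG_k$, the factors $q_{k,i}(\iota)$ are independent over $(i,\iota)$ and have mean one. Their laws do not depend on $\iota$.
\end{enumerate}

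\subsection{Proof of Part (b)}

The selection rule in this part is the likelihood encoder used with soft covering in information theory (see Cuff 2013). Take $\sigma_k=m_k$ for $k\le\ell$, so that the $n_k$ are fixed. Put
\[
\gamma_0=\Big(\frac{1-2\delta}{2L}\Big)^2,\qquad M_k=\big\lceil(e^{vn_k}-1)/\gamma_0\big\rceil .
\]
Bernoulli's inequality gives $M_k\le1+(e^{vn_k}-1)/\gamma_0\le e^{vn_k/\gamma_0}$. By \eqref{eq:budget}, $\sum_k\log M_k\le(1+D)/3$ for small $c_0=c_0(L,\delta)$.

We compare two laws of the key and the episodes.
\begin{itemize}
\item Under $\PP_0$, the environment is $P_0$. At the end of phase $k$, the agent draws $\kappa_k=\iota$ with probability proportional to $U_{k,n_k}(\iota)$.
\item Under $\PP_1$, a key $\kappa$ is drawn uniformly. The environment is $P_\kappa$, and the agent follows the fixed schedule with key $\kappa$.
\end{itemize}
By Lemma~\ref{lem:overlap}, all these agents are in $\calA(\varepsilon_0,\varepsilon,D)$. For a given key, the treatment probabilities are the same under both laws. Thus \eqref{eq:factor} gives
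\[
\frac{d\PP_1}{d\PP_0}=\Gamma\prod_{k=1}^\ell\bar U_k,\qquad \bar U_k=\frac1{M_k}\sum_{\iota\le M_k}U_{k,n_k}(\iota).
\]
By (F2) and (F4), $\E_0(\bar U_k-1)^2\le(e^{vn_k}-1)/M_k\le\gamma_0$. By \eqref{eq:gamma}, the same bound holds for $\Gamma$ when $c_0$ is small. For nonnegative numbers, $(1-\prod x_k)_+\le\sum|1-x_k|$. The total variation distance is therefore at most $L\sqrt{\gamma_0}=(1-2\delta)/2$.

The log is a function of the key and the episodes. A valid interval contains $-t$ with $\PP_1$-probability at least $1-\delta$, and contains $0$ with $\PP_0$-probability at least $1-\delta$. It thus contains both with $\PP_1$-probability at least $(1-2\delta)/2$. Its expected length is at least $t(1-2\delta)/2$ for some fixed key. \qed

\subsection{Proof of Part (a)}

Now the same agent must be used in all environments. We construct one for which, under $P_0$,
\begin{equation}\label{eq:goal}
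\PP_0(E_k\mid E_1\cap\dots\cap E_{k-1})\ge p_L:=\tfrac14e^{-BL},\qquad E_k=\{U_{k,n_k}(\kappa_k)\ge M_k/2\}.
\end{equation}
On these events, the likelihood of the selected key offsets its small prior probability.

\paragraph{Step 1: The agent.}
Put $y_k=t^2m_k$ for $1\le k\le\ell$. If $y_k<1$, take $M_k=1$ and $\sigma_k=m_k$.

If $y_k\ge1$, take $M_k=\lceil e^{4By_k}\rceil$ and $b=\lfloor1/(16Bt^2)\rfloor\ge1$. Let $i^-$ and $i^+$ be the episodes that complete sweeps $m_k$ and $Km_k$ of phase $k$. Let $\tau(\iota)$ be the first $i$ with $U_{k,i}(\iota)\ge M_k$. The agent waits for the first episode in $(i^-,i^+]$ that equals $\tau(\iota)$ for some $\iota$, and sets $\kappa_k$ to the smallest such $\iota$. It ends the phase as soon as it completes a sweep whose number is a multiple of $b$ or equals $Km_k$. If there is no such episode, it sets $\kappa_k=1$ and $\sigma_k=Km_k$.

This rule is a deterministic function of the observed episodes. The policy sequence is determined by $(\kappa_k,\sigma_k)_{k\le\ell}$. A phase with $y_k\ge1$ has at most $M_k(1+Km_k/b)\le e^{Cy_k}$ possible results. By \eqref{eq:budget} and Lemma~\ref{lem:overlap}, the agent is in $\calA(\varepsilon_0,\varepsilon,D)$ for small $c_0$.

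\paragraph{Step 2: Phases with $y_k<1$.}
All earlier phases also have $\sigma_l=m_l\le m_k$, so $vn_k\le BL$. By (F2) and (F4), $U_{k,n_k}(1)$ has conditional mean one and conditional second moment at most $e^{BL}$ given $\calG_k$. The Paley--Zygmund inequality gives $\PP_0(E_k\mid\calG_k)\ge p_L$. Since $E_1,\dots,E_{k-1}$ are $\calG_k$-measurable, \eqref{eq:goal} follows.

\paragraph{Step 3: First passage of one candidate when $y_k\ge1$.}
Here $m_k\ge t^{-2}\ge2KL$. Together with \eqref{eq:regime}, this gives $\sum_{l<k}\sigma_l\le KL(1+\rho m_k)\le m_k$. Hence
\begin{equation}\label{eq:times}
v\,i^-\le By_k,\qquad v\,i^+\le KBy_k .
\end{equation}
For the analysis, let phase $k$ run through episode $i^+$. This extended run agrees with the actual one up to $n_k$.

Let $F_k\in\calG_k$ be the event that at least half of the $Km_k$ sweeps begin with a scheduled episode. The relevant coins belong to episodes after $n_{k-1}$, whereas $E_1,\dots,E_{k-1}$ are determined by that time. Since $\eta\le1/4$, Markov's inequality gives
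\begin{equation}\label{eq:F}
\PP_0(F_k\mid E_1\cap\dots\cap E_{k-1})\ge\tfrac12 .
\end{equation}

Condition on $\calG_k$, assume $F_k$, and fix a candidate. Omit the candidate and $k$ from the notation for $q$, $U$ and $\tau$. Let $\tilde\PP$ have density $U_{i^+}$ with respect to this conditional law. By (F4), the variables $\log q_i$ are independent under $\tilde\PP$, with means $\E[q_i\log q_i]$.

For $|q-1|\le1/8$, we have $\frac13(q-1)^2\le q\log q-q+1\le(q-1)^2$ and $q\log^2q\le2(q-1)^2$. Each $\log q_i$ therefore has $\tilde\PP$-mean in $[0,v]$ and variance at most $2v$. By (F3), at least $Km_k/2$ of them have mean at least $t^2/12$.

Since $\log M_k\ge4By_k$, Kolmogorov's maximal inequality and \eqref{eq:times} give
\[
\tilde\PP(\tau\le i^-)\le\frac{2By_k}{(3By_k)^2}\le\frac14 .
\]
The mean of $\log U_{i^+}$ is at least $Ky_k/24$, while $\log M_k\le5By_k\le Ky_k/48$. Chebyshev's inequality gives
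\[
\tilde\PP(\tau>i^+)\le\frac{2KBy_k}{(Ky_k/48)^2}=\frac{4608\,B}{Ky_k}\le\frac14 .
\]
By (F2), $U_\tau\le\frac98M_k$. Changing the measure back, as in Wald's likelihood ratio identity,
\begin{equation}\label{eq:one}
\PP_0(i^-<\tau\le i^+\mid\calG_k)=\tilde\E\big[U_\tau^{-1}\one\{i^-<\tau\le i^+\}\big]\ge\frac{4}{9M_k}.
\end{equation}

\paragraph{Step 4: Selecting a candidate and stopping.}
The $M_k$ candidates are conditionally independent by (F4). On $F_k$, \eqref{eq:one} shows that some candidate has its first passage in $(i^-,i^+]$ with conditional probability at least $1-e^{-4/9}\ge1/3$.

After the selection, at most $2^\ell b$ episodes remain in the phase. Condition also on the level-$k$ compasses up to the selection time. This determines $n_k$, and the remaining factors of the selected candidate are still independent with mean one. Their product has variance at most $e^{v2^\ell b}-1\le e^{1/32}-1$. By Chebyshev's inequality, it is at least $1/2$ with probability at least $3/4$.

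Combining this with \eqref{eq:F}, the probability in \eqref{eq:goal} is at least $\frac12\cdot\frac13\cdot\frac34=\frac18\ge p_L$.

\paragraph{Step 5: Conclusion.}
Choose $c_0=c_0(L)$ small enough that \eqref{eq:gamma} gives $\PP_0(\Gamma<1/2)\le p_L^\ell/2$. By \eqref{eq:goal}, the event $E=\{\Gamma\ge1/2\}\cap E_1\cap\dots\cap E_\ell$ has $\PP_0$-probability at least $p_L^\ell/2$.

Let $\PP_1$ now be the law of the log when this same agent runs in $P_{\kappa'}$, for a uniformly random key $\kappa'$. The agent's contribution cancels from the likelihood ratio. Hence $d\PP_1/d\PP_0$ is the average over all $\prod_kM_k$ keys of $\prod_ir_L(Z_i)$. Keep only the term in which $\kappa'$ is the key selected by the agent. By \eqref{eq:factor}, on $E$,
\[
\frac{d\PP_1}{d\PP_0}\ge\Gamma\prod_{k=1}^\ell\frac{U_{k,n_k}(\kappa_k)}{M_k}\ge2^{-L}.
\]
The policy value is $0$ under $P_0$ and $-t$ under every $P_{\kappa'}$. Any estimator therefore satisfies
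\[
\PP_0\big(|\tilde\theta_0|\ge t/2\big)+\PP_1\big(|\tilde\theta_0+t|\ge t/2\big)\ge\int\min\{d\PP_0,d\PP_1\}\ge2^{-L-1}p_L^\ell .
\]
Since $t=\sqrt{c_0}\,\Delta$, part (a) follows. \qed

\section{Proof of Corollary~\ref{cor:clt}}

It suffices to consider an arbitrary sequence of agents and environments in the stated class. Let $I_i$ indicate that episode $i$ is retained, and include the past retention variables in $\calF_i$. Put $\lambda=\varphi_nn\varepsilon^L$ and $\sigma^2=\operatorname{Var}_{\pi^*}(Y)$. Lemma~\ref{lem:weights} gives, for bounded $f$,
\begin{equation}\label{eq:comp}
\sum_i\E[I_if(Y_i)\mid\calF_i]=\lambda\,\E_{\pi^*}[f(Y)].
\end{equation}
Let $\mu_i=\E[I_i(Y_i-\theta_0^*)\mid\calF_i]$. Then $\sum_i\mu_i=0$. Also $|\mu_i|\le4\E[I_i\mid\calF_i]\le4\varphi_n$, so $\sum_i\mu_i^2\le16\varphi_n\lambda$.

Hence $\sum_iI_i(Y_i-\theta_0^*)$ is a sum of martingale differences bounded by $8$. Their total conditional variance is $\lambda\sigma^2-\sum_i\mu_i^2=\lambda\sigma^2(1+o(1))$. A martingale array whose increments tend uniformly to zero, and whose total conditional variance tends to one in probability, is asymptotically standard normal (Hall and Heyde 1980, Corollary 3.1). This applies after division by $\sigma\sqrt\lambda$.

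Finally, the centered martingales associated with \eqref{eq:comp} for $f(y)=1,y,y^2$ have variance $O(\lambda)$. Thus $n_*/\lambda\to1$ and $s_*^2-\sigma^2\to0$ in probability. Slutsky's lemma completes the proof. \qed

\end{document}
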